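\documentclass[DIV=14]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[algo2e,vlined,algoruled,linesnumbered]{algorithm2e}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\Cnn}{\mathbb C^{n\times n}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\Oh}{\mathcal O}

\title{Forward stable evaluation of functions of a Hermitian--definite pencil}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be an $n\times n$ positive definite matrix that is not numerically singular, let $B$ be Hermitian, and let $f$ be real and continuously differentiable around the eigenvalues of $B-\lambda A$ and of all pencils within roundoff of it. The known error bound for the Cholesky--Schur evaluation of $Af(A^{-1}B)$ has a term proportional to the condition number of $A$, even when the problem is well conditioned. We show that this loss of accuracy does occur, and we give two shifted variants that avoid it. For positive semidefinite $B$, the first variant is forward stable at no extra cost. For arbitrary Hermitian $B$, the second takes about $42n^3$ flops. It is forward stable if $f$ has constant sign, or if $n$ scalar evaluations are carried out with one and a half times the working number of digits. Without this proviso its error bound has one more term, which no algorithm that sees $f$ only through rounded values can avoid. The proofs rest on a lower bound for the condition number of the problem. The error bounds hold up to factors polynomial in $n$.
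\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\mathcal I\subset\mathbb R$ be open and let $f:\mathcal I\to\mathbb R$ be continuously differentiable. We call a pair of Hermitian matrices $A,B\in\Cnn$ \emph{admissible} if $A$ is positive definite, $B\neq0$, and the eigenvalues $\lambda_1,\dots,\lambda_n$ of $A^{-1}B$ lie in $\mathcal I$. Our goal is to evaluate, for such a pair, the matrix
\begin{equation}\label{eq:phi}
\varphi(A,B):=Af(A^{-1}B)=A^{1/2}f(A^{-1/2}BA^{-1/2})A^{1/2}
\end{equation}
as accurately as the data allow. The matrix means of \citet{ka80} have this form, as do the exponential and logarithmic maps of the cone of positive definite matrices. In the exponential map $B$ is a tangent vector, so it is in general indefinite.

\citet{bfi25} compare several methods for \eqref{eq:phi} and recommend the Cholesky--Schur algorithm. It factors $A=R^*R$, diagonalizes $R^{-*}BR^{-1}=Q\Lambda Q^*$, and returns $R^*Qf(\Lambda)Q^*R$. Their main result is a first-order bound on its absolute error. Up to factors that depend only on $n$, the bound is
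\begin{equation}\label{eq:old}
u\cond(\varphi;A,B)\|\varphi(A,B)\|_F
+u\|A\|\bigl(\|f(\Lambda)\|+\|f'(\Lambda)\|\bigr)
+u\,\mu(A)\,\psi\,\|B\|\max_{i,j}|f[\lambda_i,\lambda_j]|.
\end{equation}
Here $u$ is the unit roundoff, $\cond(\varphi;A,B)$ is the relative condition number of the problem, $\mu(A)=\|A\|\|A^{-1}\|$, and $\psi\ge1$ is a growth factor associated with $R$. An algorithm is \emph{forward stable} if the first term alone, multiplied by a polynomial in $n$, bounds its error. We will see that the Cholesky--Schur algorithm can miss this target by a factor of order $\mu(A)$.

For positive definite $B$, \citet{bi26} have since proposed algorithms that use the singular value decomposition (SVD) or the generalized SVD. These cost more, and in their experiments are more accurate; the stability result announced in that work concerns functions of a single matrix. We know of no earlier proof of forward stability for the problem \eqref{eq:phi} with general $f$ and $B$.

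To state our result, let $k_A$ and $k_B$ be the norms of the partial Fr\'echet derivatives of $\varphi$ at $(A,B)$, induced by the Frobenius norm, and set
\[
K(A,B):=k_A\|A\|_F+k_B\|B\|_F,\qquad
\Phi(A,B):=\bigl\|A\,|f|(A^{-1}B)\bigr\|,
\]
where $|f|$ is the function $x\mapsto|f(x)|$. The number $K$ is an absolute condition number, and $K(A,B)\le\sqrt2\cond(\varphi;A,B)\|\varphi(A,B)\|_F$. All matrix operations are performed with unit roundoff $u$, whereas $n$ scalar quantities of the form $f(\lambda)-c\lambda$ are evaluated with unit roundoff $u_f\le u$. The choice $u_f=u$ is allowed.

\begin{theorem}\label{thm:main}
In the floating-point model of Section~\ref{sec:background}, there are polynomials $p,q\ge1$ with the following property. Let $A$ and $B$ be Hermitian floating-point matrices, with $A$ positive definite and $q(n)\,u\,\mu(A)\le1$. Suppose that all Hermitian pairs $(\wt A,\wt B)$ such that
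\begin{equation}\label{eq:nbhd}
\|\wt A-A\|_F\le p(n)u\|A\|_F,\qquad \|\wt B-B\|_F\le p(n)u\|B\|_F
\end{equation}
are admissible, and let $\overline K$ and $\overline\Phi$ be the maxima of $K$ and $\Phi$ over these pairs.
\begin{enumerate}
\item[(a)] If $B$ is positive semidefinite, then the output $\wh S$ of Algorithm~\ref{alg:psd}, with $u_f=u$, satisfies
\begin{equation}\label{eq:stable}
\|\wh S-\varphi(A,B)\|_F\le p(n)\,u\,\overline K.
\end{equation}
\item[(b)] Whatever the inertia of $B$, the output $\wh S$ of Algorithm~\ref{alg:gen} satisfies
\begin{equation}\label{eq:general}
\|\wh S-\varphi(A,B)\|_F\le p(n)\bigl(u\,\overline K+u_f\,\overline\Phi\bigr).
\end{equation}
\item[(c)] The output of Algorithm~\ref{alg:gen} satisfies \eqref{eq:stable} if $f$ does not change sign on $\mathcal I$, and also if $u_f\le u\,\mu(A)^{-1/2}$. In particular, $u_f\le u^{3/2}$ is sufficient for every $f$.
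\end{enumerate}
\end{theorem}

The two algorithms are deterministic and require $(12+1/3)n^3$ and $(42+1/3)n^3$ flops, respectively. The bounds neglect no higher-order terms in $u$. For fixed data, $\overline K$ tends to $K(A,B)$ as $u\to0$, so \eqref{eq:stable} removes both the second and the third term of \eqref{eq:old}. Since $\Phi(A,B)\le\|A\|\|f(\Lambda)\|$, the bound \eqref{eq:general} removes the third term even when $u_f=u$. To first order, neither term of \eqref{eq:general} can be reduced by more than a polynomial factor: one is the effect of a relative perturbation of size $u$ in $A$ and $B$, and the other is the effect of a relative perturbation of size $u_f$ in $f$.

The weakness of the reduction to $R^{-*}BR^{-1}$ is familiar from the generalized eigenvalue problem; see \citet{dht01}. For that problem, \citet{ch00} gives a method that produces small residuals for all eigenpairs. \citet{st24} applies to dense pencils the spectral transformation $R(B-\sigma A)^{-1}R^*$ of \citet{er80}, and proves stability under conditions on the shift $\sigma$. We use the same transformation. A stable eigensolver, however, does not settle our problem: even from correctly rounded eigenvalues and eigenvectors, $\varphi(A,B)$ cannot always be recovered in a forward stable way (Proposition~\ref{prop:rounded}). Our approach is to subtract from $f$ a linear function $cx$, whose contribution $cB$ is known exactly. For a suitable $c$, the remainder is insensitive to the errors in the computed eigenvectors, even though these may be much larger than $u$.

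Section~\ref{sec:preliminaries} fixes the notation, and Section~\ref{sec:conditioning} contains the perturbation results. The algorithms and the proof of Theorem~\ref{thm:main} are in Section~\ref{sec:algorithms}. Section~\ref{sec:lower} gives lower bounds, and Section~\ref{sec:conclusions} lists some open questions.

\section{Preliminaries}\label{sec:preliminaries}

We write $\|\cdot\|$ for the 2-norm and $\|\cdot\|_F$ for the Frobenius norm. The matrix $|X|$ contains the moduli of the entries of $X$, and $X\preceq Y$ means that $Y-X$ is positive semidefinite. The symbol $\circ$ is the Hadamard product, and $f[\lambda_i,\lambda_j]$ is the divided difference, equal to $f'(\lambda_i)$ if $\lambda_i=\lambda_j$.

For an admissible pair there is a nonsingular $X$ such that, with $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$,
\begin{equation}\label{eq:diag}
A=X^*X,\qquad B=X^*\Lambda X,\qquad A^{-1}B=X^{-1}\Lambda X,\qquad \varphi(A,B)=X^*f(\Lambda)X.
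\end{equation}
The last two identities follow from the first two.

By the Dalecki\u{\i}--Kre\u{\i}n theorem, $f$ is continuously Fr\'echet differentiable on the Hermitian matrices with spectrum in $\mathcal I$, and its derivative at $\Lambda$ is the Hadamard product with the matrix of divided differences \citep[Sect.~V.3]{bh97}. Hence $\varphi$ is continuously differentiable on the admissible pairs. Since $\varphi$ commutes with congruences, its partial derivatives are obtained by expanding \eqref{eq:phi} at $(I,\Lambda)$:
\begin{equation}\label{eq:der}
\begin{aligned}
D_A\varphi[H]&=X^*\bigl(F^A\circ(X^{-*}HX^{-1})\bigr)X,& F^A_{ij}&=f(\lambda_j)-\lambda_jf[\lambda_i,\lambda_j],\\
D_B\varphi[L]&=X^*\bigl(F^B\circ(X^{-*}LX^{-1})\bigr)X,& F^B_{ij}&=f[\lambda_i,\lambda_j].
\end{aligned}
\end{equation}
These formulae agree with those of \citet[Sect.~3]{bfi25}. They define linear maps on all of $\Cnn$, with norms $k_A$ and $k_B$. Restricting the maps to Hermitian arguments does not change the norms, because $\|H_1+\mathrm iH_2\|_F^2=\|H_1\|_F^2+\|H_2\|_F^2$ for Hermitian $H_1$ and $H_2$. The condition number in \eqref{eq:old} is
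\[
\cond(\varphi;A,B)=\frac{\|D\varphi(A,B)\|_F\,\|[A\ B]\|_F}{\|\varphi(A,B)\|_F},
\]
and the bound on $K$ stated in the introduction follows from $k_A,k_B\le\|D\varphi(A,B)\|_F$.

The notation $x\lesssim y$ means that $x\le\pi(n)y$ for a polynomial $\pi$ that depends only on the constants of the floating-point model. We write $\Oh(y)$ for a matrix or scalar whose norm is $\lesssim y$. Thus the hidden factors never depend on $A$, $B$, $f$, $u$, or $u_f$.

\section{Conditioning}\label{sec:conditioning}

To prove forward stability we need to bound the condition number from below. The next lemma shows that $k_A$ can be small only if the matrix $f(A^{-1}B)$, which may be far from normal, is close to a multiple of $A^{-1}B$. The proof adapts to pencils the classical identity $Df(M)[MZ-ZM]=f(M)Z-Zf(M)$; see \citet{bs99}.

\begin{lemma}\label{lem:linear}
Let $(A,B)$ be admissible, and set $M=A^{-1}B$ and $K=K(A,B)$. Then
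\begin{equation}\label{eq:easy}
\|\varphi(A,B)\|_F\le K,\qquad |f(\lambda_i)-\lambda_if'(\lambda_i)|\le k_A,\quad i=1,\dots,n,
\end{equation}
and there is $c_*\in\mathbb R$ such that
\begin{equation}\label{eq:linear}
\|f(M)-c_*M\|\le3k_A,\qquad |c_*|\,\|B\|\le4K.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:der}, we have $\varphi(A,B)=D_A\varphi[A]+D_B\varphi[B]$, and $X^*e_ie_i^*X$ is an eigenvector of $D_A\varphi$ with eigenvalue $F^A_{ii}$. This gives \eqref{eq:easy}.

Since $(\lambda_i-\lambda_j)F^A_{ij}=\lambda_if(\lambda_j)-f(\lambda_i)\lambda_j$, equations \eqref{eq:diag} and \eqref{eq:der} imply that
\begin{equation}\label{eq:comm}
D_A\varphi[M^*E-EM]=M^*Ef(M)-f(M)^*EM,\qquad E\in\Cnn.
\end{equation}
Let $s=\|M\|>0$, and let $w$ and $y$ be unit vectors with $Mw=sy$. Take $E=yz^*$, where $z$ is any unit vector. Then $\|M^*E-EM\|_F\le2s$, so the right-hand side of \eqref{eq:comm} has norm at most $2sk_A$. Multiplying it on the left by $w^*$ produces the row vector
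\[
s\,z^*\bigl(f(M)-\gamma M\bigr),\qquad \gamma:=w^*f(M)^*y/s.
\]
As $\gamma$ does not depend on $z$, we obtain $\|f(M)-\gamma M\|\le2k_A$. Moreover, $y^*(f(M)-\gamma M)w=s(\bar\gamma-\gamma)$, whence $s|\im\gamma|\le k_A$. The first inequality in \eqref{eq:linear} therefore holds with $c_*=\re\gamma$. The second follows from $c_*B=\varphi(A,B)-A(f(M)-c_*M)$.
\end{proof}

As a first consequence, we can compare the two terms of \eqref{eq:general}.

\begin{lemma}\label{lem:abs}
Every admissible pair satisfies $\Phi(A,B)\le7\mu(A)^{1/2}K(A,B)$. If $f$ does not change sign on $\mathcal I$, then $\Phi(A,B)\le K(A,B)$.
\end{lemma}

\begin{proof}
The second claim follows from \eqref{eq:easy}. For the first, \eqref{eq:linear} gives $|f(\lambda_i)|\le|c_*||\lambda_i|+3k_A$, so that
\[
0\preceq X^*|f(\Lambda)|X\preceq|c_*|\,X^*|\Lambda|X+3k_AA.
\]
It remains to note that $\|X^*|\Lambda|X\|\le\|X\|\|\Lambda X\|=\|X\|\|X^{-*}B\|\le\mu(A)^{1/2}\|B\|$.
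\end{proof}

We also need to understand a perturbation $E$ of the matrix $RC^{-1}R^*$, where $C$ will be close to $B-\sigma A$. It amounts to replacing $R$ by $RJ$. The difference $J-I$ can be as large as $\|A^{-1}\|\|E\|\|C\|$, but the factor $\|A^{-1}\|$ disappears after multiplication by $A$. The use of a triangular unknown in the proof is borrowed from the perturbation theory of the Cholesky factorization \citep{su91,cps96}.

\begin{lemma}\label{lem:absorb}
Let $R\in\Cnn$ be nonsingular, let $A=R^*R$, and let $C$ and $E$ be Hermitian, with $C$ nonsingular. If $\delta:=\|E\|_F$ satisfies $\delta\|A^{-1}\|\|C\|\le1/4$, then there is $J\in\Cnn$ such that
\[
RC^{-1}R^*+E=(RJ)C^{-1}(RJ)^*,\qquad \|J-I\|\le\frac14,\qquad \|A(J-I)\|\le\delta\|C\|.
\]
\end{lemma}

\begin{proof}
After two unitary changes of basis, we may assume that $R=D=\diag(d_1,\dots,d_n)$ with $d_1\ge\dots\ge d_n>0$. Let $H=D^{-1}CD^{-1}$, so that $\delta\|H\|\le1/4$. For $J=I+D^{-1}LD^{-1}C$, the required identity becomes
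\begin{equation}\label{eq:ric}
L+L^*+LHL^*=E.
\end{equation}
For Hermitian $Y$, let $\mathcal T(Y)$ be the strictly lower triangular part of $Y$ plus half of its diagonal. Then $\mathcal T(Y)+\mathcal T(Y)^*=Y$ and $\|\mathcal T(Y)\|_F\le\|Y\|_F/\sqrt2$. If $\|L\|_F\le\delta$, then
\[
\|\mathcal T(E-LHL^*)\|_F\le(\delta+\delta/4)/\sqrt2\le\delta.
\]
By Brouwer's theorem, the map $L\mapsto\mathcal T(E-LHL^*)$ has a fixed point $L$ with $\|L\|_F\le\delta$. This matrix is lower triangular and solves \eqref{eq:ric}, and $\|J-I\|\le\delta\|A^{-1}\|\|C\|\le1/4$. Finally, $A(J-I)=DLD^{-1}C$, and $\|DLD^{-1}\|_F\le\|L\|_F$ because $d_i\le d_j$ for $i\ge j$.
\end{proof}

\section{The shifted Cholesky--Schur algorithms}\label{sec:algorithms}

If $A=\alpha A_0$ and $B=\beta B_0$ with $\alpha,\beta>0$, then $Af(A^{-1}B)=A_0f_0(A_0^{-1}B_0)$ for $f_0(x)=\alpha f(\beta x/\alpha)$. This substitution preserves $K$, $\Phi$, $\mu(A)$, and assumption \eqref{eq:scalar} below, and it is exact when $\alpha$ and $\beta$ are powers of 2. Both algorithms begin with such a scaling, after which we assume that
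\begin{equation}\label{eq:scaling}
1/4\le\|A\|_F\le1,\qquad 1/4\le\|B\|_F\le1.
\end{equation}

Suppose first that $B$ is positive semidefinite. Algorithm~\ref{alg:psd} reduces $A+B$, rather than $A$, to the identity. This is the normalization of the generalized SVD \citep{ps81}, and in exact arithmetic the algorithm evaluates the same formula as the generalized SVD method of \citet{bi26}. Its matrix operations, however, are just those of the improved Cholesky--Schur algorithm of \citet{bfi25}, applied to the pair $(A+B,A)$.

\begin{algorithm2e}[ht]
\caption{Shifted Cholesky--Schur algorithm, semidefinite case.}\label{alg:psd}
\KwIn{$A$ positive definite and $B$ positive semidefinite, scaled as in \eqref{eq:scaling}, and $f$.}
\KwOut{$S=Af(A^{-1}B)$.}
$A=:R_A^*R_A$, \ $A+B=:R^*R$ \quad(Cholesky factorizations)\;
Solve $R^*Y=R_A^*$ by substitution\;
$YY^*=:Q\Theta Q^*$, \ $\Theta=\diag(\theta_i)$ \quad(Schur decomposition)\;
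$\lambda_i:=(1-\theta_i)/\theta_i$, \ $g_i:=\theta_if(\lambda_i)$, \ for $i=1,\dots,n$\;
$X:=Q^*R$\;
\Return{$S:=X^*\diag(g_i)X$}\;
\end{algorithm2e}

For indefinite $B$, there may be no shift $\sigma$ of moderate size for which $B-\sigma A$ is definite. Algorithm~\ref{alg:gen} instead places $\sigma$ in a gap of the spectrum and computes the decomposition $R(B-\sigma A)^{-1}R^*=P\Theta P^*$. Line~\ref{ln:U} chooses a basis in which the rounding errors made in forming this matrix are harmless, however severe the cancellation. In exact arithmetic, $X$ and $\Lambda$ satisfy \eqref{eq:diag}, $Y=X^{-1}$, and $M=A^{-1}B$, so the output is $\varphi(A,B)$ for any value of $c$. Lines~\ref{ln:M} and~\ref{ln:c} estimate the constant $c_*$ of Lemma~\ref{lem:linear} by comparing one entry of $f(M)$ with the same entry of $M$.

\begin{algorithm2e}[ht]
\caption{Shifted Cholesky--Schur algorithm, general case.}\label{alg:gen}
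\KwIn{$A$ positive definite and $B$ Hermitian, scaled as in \eqref{eq:scaling}, and $f$.}
\KwOut{$S=Af(A^{-1}B)$.}
$A=:R^*R$ (Cholesky factorization); solve $RT=I$ by substitution\;\label{ln:R}
Compute the eigenvalues of $T^*BT$; among the points $-1+2j/n$, $j=0,\dots,n$, let $\sigma$ be the farthest from this spectrum\;\label{ln:sigma}
$B-\sigma A=:V\Omega V^*$ (Schur decomposition), \ $G_0:=RV$\;\label{ln:V}
$G_0\Omega^{-2}G_0^*=:U\Sigma U^*$ (Schur decomposition), \ $G_1:=U^*G_0$\;\label{ln:U}
$W:=G_1\Omega^{-1}G_1^*$, \ $W=:Q\Theta Q^*$, \ $\Theta=\diag(\theta_i)$ (Schur decomposition)\;\label{ln:W}
$\lambda_i:=\sigma+1/\theta_i$, \ $\Lambda:=\diag(\lambda_i)$, \ $P:=UQ$, \ $X:=P^*R$, \ $Y:=TP$\;\label{ln:X}
$M:=Y(\Lambda X)$; let $m_{ab}$ be an entry of $M$ of largest modulus\;\label{ln:M}
$t:=\sum_{i=1}^ny_{ai}f(\lambda_i)x_{ib}$, \ $c:=\re(t/m_{ab})$\;\label{ln:c}
$g_i:=f(\lambda_i)-c\lambda_i$, \ for $i=1,\dots,n$ \quad(with unit roundoff $u_f$)\;\label{ln:g}
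\Return{$S:=cB+X^*\diag(g_i)X$}\;\label{ln:S}
\end{algorithm2e}

The costs of the two algorithms are itemized in the Appendix. The rest of this section proves Theorem~\ref{thm:main}.

\subsection{Background results}\label{sec:background}

We use the standard model of binary floating-point arithmetic, real or complex, without underflow or overflow. A matrix known to be Hermitian is formed from one of its triangles, with a real diagonal. Computed matrices carry a hat. To lighten the notation, the diagonal matrices $\Omega,\Sigma,\Theta,\Lambda$, their entries, and the scalars $\sigma,t,c$ always denote computed values.

We need three standard results \citep[Chaps.~3, 8, and~10]{hi02}.
\begin{enumerate}
\item[(F1)] The error in a computed product $XY$ is bounded entrywise by $\Oh(u)|X||Y|$. Likewise, the error in $XDY$, where $D$ is a stored diagonal matrix, its inverse, or its inverse square, is bounded by $\Oh(u)|X||D||Y|$.
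\item[(F2)] If the triangular system $RY=Z$ is solved by substitution, then $R\wh Y=Z+\Oh(u\|R\|\|\wh Y\|)$.
\item[(F3)] If $H$ is positive definite and $u\mu(H)$ is smaller than the reciprocal of a suitable polynomial in $n$, then the Cholesky factorization of $H$ succeeds, and $\wh R^*\wh R=H+\Oh(u\|H\|)$.
\end{enumerate}
We make two further assumptions. The first is the usual backward stability of Hermitian eigensolvers \citep[Thm.~3.3]{dr21}, on which \eqref{eq:old} also relies.
\begin{enumerate}
\item[(F4)] Given a Hermitian $H$, the eigensolver returns a real diagonal $\Theta$ and, on request, a matrix $\wh Q$. There is an exactly unitary $Q$ such that $Q\Theta Q^*=H+\Oh(u\|H\|)$ and $\wh Q=Q+\Oh(u)$.
\item[(F5)] Given floating-point numbers $\lambda\in\mathcal I$ and $c\in\mathbb R$, a scalar routine returns a real floating-point number $\wh g$ such that, for a constant $\xi\ge1$,
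\begin{equation}\label{eq:scalar}
\bigl|\wh g-(f(\lambda)-c\lambda)\bigr|\le\xi u\,|f(\lambda)-c\lambda|+\xi u_f\bigl(|f(\lambda)|+|\lambda f'(\lambda)|\bigr).
\end{equation}
\end{enumerate}
Assumption (F5) describes a stable evaluation of $f(\lambda)-c\lambda$ with unit roundoff $u_f$, followed by rounding to working precision. Values of $f$ itself are obtained with $c=0$. Except on Line~\ref{ln:g} of Algorithm~\ref{alg:gen}, we use \eqref{eq:scalar} only with $u_f=u$.

Write $\mu=\mu(A)$. By \eqref{eq:scaling}, we have $\|A^{-1}\|\lesssim\mu$. The proofs contain finitely many estimates, whose hidden polynomials do not depend on $q$. We choose $q$ last, so that every quantity of the form $\Oh(u\mu)$ is below whichever reciprocal of a polynomial is needed.

For each algorithm we will construct Hermitian matrices $\wt A=A+\Oh(u)$ and $\wt B=B+\Oh(u)$ such that the computed $\lambda_i$ are the exact eigenvalues of $\wt A^{-1}\wt B$. The construction does not involve $f$. For $p$ large enough the pair satisfies \eqref{eq:nbhd}, so it is admissible and $f(\lambda_i)$ is defined. With $\wt K=K(\wt A,\wt B)$ and $\wt\Phi=\Phi(\wt A,\wt B)$, Lemma~\ref{lem:linear} and \eqref{eq:scaling} give
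\begin{equation}\label{eq:fvals}
|f(\lambda_i)|\lesssim(1+|\lambda_i|)\wt K,\qquad
|\lambda_if'(\lambda_i)|\le|f(\lambda_i)|+\Oh(\wt K).
\end{equation}
Integrating the derivative of $\varphi$ along the segment from $(A,B)$ to $(\wt A,\wt B)$, we also get
\begin{equation}\label{eq:segment}
\varphi(\wt A,\wt B)=\varphi(A,B)+\Oh(u\overline K).
\end{equation}
It will therefore be enough to compare $\wh S$ with $\varphi(\wt A,\wt B)$.

\subsection{Rounding error analysis of Algorithm~\ref{alg:psd}}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Since $A\preceq A+B$ and $\|A+B\|\le2$, both Cholesky factorizations succeed, and
\[
\wh R_A^*\wh R_A=A+\Oh(u)\preceq2A,\qquad \wh R^*\wh R=A+B+\Oh(u)\succeq A/2.
\]
Hence $\|\wh R^{-*}\wh R_A^*\|\le2$ and $\|\wh R^{-1}\|\lesssim\mu^{1/2}$. By (F2), $\|\wh Y\|\le2+\Oh(u\mu^{1/2})\|\wh Y\|$. It follows that $\|\wh Y\|\le4$ and $\wh R^*\wh Y=\wh R_A^*+\Oh(u)$.

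By (F1) and (F4), there is a unitary $Q=\wh Q+\Oh(u)$ with $Q\Theta Q^*=\wh Y\wh Y^*+\Oh(u)$. Put $X=Q^*\wh R$. Then
\[
\wt A:=X^*\Theta X=\wh R^*\wh Y\wh Y^*\wh R+\Oh(u)=A+\Oh(u).
\]
This matrix is positive definite, so $0<\theta_i\lesssim1$. Thus $\lambda_i$ is well defined, and $\theta_i\lambda_i=1-\theta_i+\Oh(u)$. Consequently,
\[
\wt B:=X^*\Theta\Lambda X=\wh R^*\wh R-\wt A+\Oh(u)=B+\Oh(u).
\]
We have $\wt A^{-1}\wt B=X^{-1}\Lambda X$ and $\varphi(\wt A,\wt B)=X^*\Theta f(\Lambda)X$.

As $\theta_i(1+|\lambda_i|)\lesssim1$, the bounds \eqref{eq:fvals} show that $\theta_i|f(\lambda_i)|+\theta_i|\lambda_if'(\lambda_i)|\lesssim\wt K$. Therefore $\wh g_i=\theta_if(\lambda_i)+\Oh(u\wt K)$ by (F5). Since $\wh X=X+\Oh(u)$ and $\|X\|\lesssim1$, property (F1) gives $\wh S=\varphi(\wt A,\wt B)+\Oh(u\wt K)$. Together with \eqref{eq:segment}, this proves the claim.
\end{proof}

\subsection{Rounding error analysis of Algorithm~\ref{alg:gen}}

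By (F3), $\wh R^*\wh R=A+\Oh(u)$, so $\|\wh R\|\lesssim1$ and $\|\wh R^{-1}\|\lesssim\mu^{1/2}$. By (F2), $\|\wh T\|\le\|\wh R^{-1}\|+\Oh(u\mu^{1/2})\|\wh T\|$. Thus
\begin{equation}\label{eq:T}
\|\wh T\|\lesssim\mu^{1/2},\qquad \wh R\wh T=I+\Oh(u\mu^{1/2}),\qquad \wh T^*A\wh T=I+\Oh(u\mu).
\end{equation}
We first check that the shift remains suitable when the data are perturbed by $\Oh(u)$.

\begin{lemma}\label{lem:shift}
Let $C'=B-\sigma A+\Oh(u)$ be Hermitian, and let $R'=\wh R+\Oh(u)$. Then $C'$ is nonsingular, and
\[
\|(C')^{-1}\|\lesssim\mu,\qquad \|(C')^{-1}(R')^*\|\lesssim\mu^{1/2},\qquad \|R'(C')^{-1}(R')^*\|\lesssim1.
\]
\end{lemma}

\begin{proof}
The values computed on Line~\ref{ln:sigma} are the exact eigenvalues of a Hermitian matrix $H=\wh T^*B\wh T+\Oh(u\mu)$. The open intervals of radius $1/n$ centered at the $n+1$ grid points are disjoint, so one of them contains no eigenvalue of $H$. Allowing for the rounding of the grid points and of the distances, we have $|\sigma|\le2$ and $\|(H-\sigma I)^{-1}\|\le2n$.

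By \eqref{eq:T}, the matrix $H':=\wh T^*C'\wh T$ equals $H-\sigma I+\Oh(u\mu)$, so $\|(H')^{-1}\|\le4n$. The three bounds follow from $(C')^{-1}=\wh T(H')^{-1}\wh T^*$, since $\|\wh T\|\lesssim\mu^{1/2}$ and $\|R'\wh T\|\lesssim1$.
\end{proof}

The next lemma accounts for Lines~\ref{ln:V}--\ref{ln:X}. The difficulty is that $\Omega$ is indefinite, so the rounding error in $W$ need not be small compared with $\|W\|$.

\begin{lemma}\label{lem:W}
The numbers $\theta_i$ and $\lambda_i-\sigma$ are nonzero. There are a unitary $P=\wh P+\Oh(u)$, a matrix $R_1=\wh R+\Oh(u)$, and Hermitian matrices $C=B-\sigma A+\Oh(u)$ and $E=\Oh(u)$ such that
\begin{equation}\label{eq:W}
P(\Lambda-\sigma I)^{-1}P^*=R_1C^{-1}R_1^*+E.
\end{equation}
\end{lemma}

\begin{proof}
Let $V$, $U$, and $Q$ be the unitary matrices that (F4) associates with Lines~\ref{ln:V}, \ref{ln:U}, and~\ref{ln:W}. We have $V\Omega V^*=B-\sigma A+\Oh(u)$ and $\wh G_0V^*=\wh R+\Oh(u)$. With $Z_0:=\Omega^{-1}\wh G_0^*$, Lemma~\ref{lem:shift} gives
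\[
\|\Omega\|\lesssim1,\qquad\|\Omega^{-1}\|\lesssim\mu,\qquad\|Z_0\|\lesssim\mu^{1/2}.
\]
Hence, by (F1) and (F4), $\Sigma=U^*Z_0^*Z_0U+\Oh(u\mu)$. In particular $I+\Sigma\succeq I/2$, and we can define $D=\diag(d_i):=(I+\Sigma)^{1/2}$, with $\|D^{-1}\|\le\sqrt2$. As $\wh G_1=U^*\wh G_0+\Oh(u)$, the matrix $Z:=\Omega^{-1}\wh G_1^*$ equals $Z_0U+\Oh(u\mu)$. Put
\[
N_0=\begin{bmatrix}Z_0U\\ I\end{bmatrix},\qquad N=\begin{bmatrix}Z\\ I\end{bmatrix}.
\]
Then $(N_0D^{-1})^*(N_0D^{-1})=I+\Oh(u\mu)$ and $ND^{-1}=N_0D^{-1}+\Oh(u\mu)$. The singular values of $ND^{-1}$ therefore lie in $[1/2,2]$, and the $i$th column of $Z$ has norm at most $2d_i$.

By (F1), $\wh W=Z^*\Omega Z+E_W$, where $E_W$ is Hermitian and
\[
|(E_W)_{ij}|\lesssim u\sum_k|z_{ki}|\,|\Omega_{kk}|\,|z_{kj}|\lesssim u\,d_id_j.
\]
That is, $E_W=DE'D$ with $E'=\Oh(u)$ Hermitian. The pseudoinverse $\Pi$ of $ND^{-1}$ satisfies $\Pi N=D$ and $\|\Pi\|\le2$. Thus $E_W=N^*\Delta N$, where $\Delta:=\Pi^*E'\Pi=\Oh(u)$ is Hermitian of order $2n$. Partition $\Delta$ into $n\times n$ blocks, and set $\Omega_1=\Omega+\Delta_{11}$. Since $\Delta_{11}\Omega^{-1}=\Oh(u\mu)$, we have $\|\Omega\Omega_1^{-1}\|\le2$ and $\|\Omega_1^{-1}\|\lesssim\mu$. Completing the square with $Z_1:=Z+\Omega_1^{-1}\Delta_{12}$ gives
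\[
\wh W=Z^*\Omega_1Z+Z^*\Delta_{12}+\Delta_{12}^*Z+\Delta_{22}
=Z_1^*\Omega_1Z_1+\Delta_{22}-\Delta_{12}^*\Omega_1^{-1}\Delta_{12}.
\]
The last two terms are $\Oh(u)$, because $u\mu\le1$. Now define
\[
R_1:=UZ_1^*\Omega V^*,\qquad C:=V\Omega\Omega_1^{-1}\Omega V^*.
\]
From $Z_1^*\Omega=\wh G_1+\Oh(u)$ we get $R_1=\wh R+\Oh(u)$. From $\Omega\Omega_1^{-1}\Omega=\Omega-\Omega\Omega_1^{-1}\Delta_{11}$ we get $C=B-\sigma A+\Oh(u)$. Moreover,
\[
R_1C^{-1}R_1^*=UZ_1^*\Omega_1Z_1U^*=U\wh WU^*+\Oh(u).
\]

Lemma~\ref{lem:shift} now shows that $\|\wh W\|\lesssim1$. By (F4), the unitary matrix $P:=UQ=\wh P+\Oh(u)$ satisfies $P\Theta P^*=R_1C^{-1}R_1^*+\Oh(u)$. The inverse $R_1^{-*}CR_1^{-1}$ of the first term on the right has norm $\lesssim\mu$, so $\Theta$ is nonsingular. Finally, $\lambda_i=(\sigma+(1+\epsilon_1)/\theta_i)(1+\epsilon_2)$ with $|\epsilon_1|,|\epsilon_2|\le u$, and $|\sigma\theta_i|\lesssim1$. Hence $\theta_i(\lambda_i-\sigma)=1+\Oh(u)$ and $(\Lambda-\sigma I)^{-1}=\Theta+\Oh(u)$, which gives \eqref{eq:W}.
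\end{proof}

We can now construct the nearby pair. Let $A_1=R_1^*R_1=A+\Oh(u)$. Lemma~\ref{lem:absorb} applies to $R_1$, $C$, and $E$, and provides a matrix $J$ with
\begin{equation}\label{eq:J}
\|J-I\|\le1/4,\qquad A_1(J-I)=\Oh(u).
\end{equation}
Set $X=P^*R_1$ and $\wt X=XJ$. Equation \eqref{eq:W} becomes $(\Lambda-\sigma I)^{-1}=\wt XC^{-1}\wt X^*$, that is, $C=\wt X^*(\Lambda-\sigma I)\wt X$. Therefore
\begin{equation}\label{eq:pair}
\begin{aligned}
\wt A&:=\wt X^*\wt X=A_1+J^*A_1(J-I)+(J-I)^*A_1=A+\Oh(u),\\
\wt B&:=\wt X^*\Lambda\wt X=C+\sigma\wt A=B+\Oh(u).
\end{aligned}
\end{equation}

The algorithm has an accurate approximation to $X$, but not to $\wt X$. Indeed, by (F1), \eqref{eq:T}, and $R_1^{-1}=\wh R^{-1}+\Oh(u\mu)$,
\begin{equation}\label{eq:XY}
\wh X=X+\Oh(u),\qquad \wh Y=X^{-1}+\Oh(u\mu).
\end{equation}
To measure the effect of using $X$ in place of $\wt X$, we introduce on the real diagonal matrices the norm
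\[
\nu(\Gamma):=\|X^{-1}\Gamma X\|\ge\|\Gamma\|.
\]

\begin{lemma}\label{lem:nu}
Every real diagonal matrix $\Gamma$ satisfies
\begin{gather}
\tfrac35\,\nu(\Gamma)\le\|\wt X^{-1}\Gamma\wt X\|\le\tfrac53\,\nu(\Gamma),\label{eq:nu1}\\
\wh Y\Gamma\wh X=X^{-1}\Gamma X+\Oh\bigl(u\mu\,\nu(\Gamma)\bigr),\label{eq:nu2}\\
\wt X^*\Gamma\wt X=X^*\Gamma X+\Oh\bigl(u\,\nu(\Gamma)\bigr).\label{eq:nu3}
\end{gather}
\end{lemma}

\begin{proof}
The first relation holds because $\|J\|\|J^{-1}\|\le5/3$. The second follows from \eqref{eq:XY}, since $\|X\|\lesssim1$ and $\|X^{-1}\|\lesssim\mu^{1/2}$. For the third, let $H=X^*\Gamma X$. As $A_1=X^*X$, we have $H=(X^{-1}\Gamma X)^*A_1$, and \eqref{eq:J} gives $H(J-I)=\Oh(u\,\nu(\Gamma))$. It remains to write $J^*HJ-H=J^*H(J-I)+(H(J-I))^*$.
\end{proof}

By \eqref{eq:nu3}, we need the diagonal matrix used on Line~\ref{ln:S} to have $\nu$-norm $\Oh(\wt K)$. The choice of $c$ ensures this.

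\begin{lemma}\label{lem:c}
The computed $c$ satisfies $|c|+\nu\bigl(f(\Lambda)-c\Lambda\bigr)\lesssim\wt K$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:linear} to $(\wt A,\wt B)$, for which $\wt A^{-1}\wt B=\wt X^{-1}\Lambda\wt X$. By \eqref{eq:nu1}, there is $c_*\in\mathbb R$ such that $\Gamma_*:=f(\Lambda)-c_*\Lambda$ satisfies
\begin{equation}\label{eq:cstar}
|c_*|+\nu(\Gamma_*)\lesssim\wt K.
\end{equation}
Let $s=\nu(\Lambda)$. Since $\|\wt B\|/\|\wt A\|\le\|\wt A^{-1}\wt B\|\le\|\wt A^{-1}\|\|\wt B\|$, we have $1\lesssim s\lesssim\mu$. From $\Lambda X=\wt X^{-*}\wt BJ^{-1}$, $\|\Lambda\|\le s$, and \eqref{eq:XY}, we obtain
\begin{equation}\label{eq:LX}
\|\Lambda\wh X\|\lesssim\mu^{1/2},\qquad\|\wh Y\|\lesssim\mu^{1/2}.
\end{equation}
Thus $\wh M=\wh Y\Lambda\wh X+\Oh(u\mu)$ by (F1). Together with \eqref{eq:nu2}, this shows that $\|\wh M\|\ge s/2$, so the selected entry satisfies $|\wh m_{ab}|\ge s/(4n)$.

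By (F5) and \eqref{eq:fvals}, the value of $f(\lambda_i)$ used on Line~\ref{ln:c} has error $\Oh(u(1+|\lambda_i|)\wt K)$. Using (F1), the Cauchy--Schwarz inequality, and \eqref{eq:LX}, we find
\[
\bigl|t-(\wh Yf(\Lambda)\wh X)_{ab}\bigr|\lesssim u\wt K\sum_i|\wh y_{ai}|(1+|\lambda_i|)|\wh x_{ib}|\lesssim u\mu\wt K.
\]
On the other hand, \eqref{eq:nu2} and \eqref{eq:cstar} give
\[
(\wh Yf(\Lambda)\wh X)_{ab}=c_*\bigl(\wh m_{ab}+\Oh(u\mu)\bigr)+(\wh Y\Gamma_*\wh X)_{ab}=c_*\wh m_{ab}+\Oh(\wt K).
\]
Hence $t/\wh m_{ab}=c_*+\Oh(\wt K/s)$. The rounding error of the division is $\Oh(u\wt K)$, and $us\lesssim1$, so $|c-c_*|\lesssim\wt K/s$. The claim follows from \eqref{eq:cstar} and $\nu(f(\Lambda)-c\Lambda)\le\nu(\Gamma_*)+|c-c_*|s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Let $\Gamma=f(\Lambda)-c\Lambda$, so that $\|\Gamma\|\le\nu(\Gamma)\lesssim\wt K$. By (F5) and \eqref{eq:fvals}, the values computed on Line~\ref{ln:g} satisfy
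\[
\wh g_i=\Gamma_{ii}+\Oh\bigl(u\wt K+u_f|f(\lambda_i)|\bigr).
\]
By \eqref{eq:XY}, $\wh X=\wt XJ^{-1}(I+\Oh(u\mu^{1/2}))$. The rows $\wh x_i$ of $\wh X$ therefore satisfy
\[
\sum_i|f(\lambda_i)|\,\|\wh x_i\|^2=\trace\bigl(\wh X^*|f(\Lambda)|\wh X\bigr)\lesssim\bigl\|\wt X^*|f(\Lambda)|\wt X\bigr\|=\wt\Phi.
\]
It follows that $\wh X^*\diag(\wh g_i)\wh X=X^*\Gamma X+\Oh(u\wt K+u_f\wt\Phi)$. By (F1), the rounding errors on Line~\ref{ln:S} have norm
\[
\lesssim u|c|+u\sum_i|\wh g_i|\,\|\wh x_i\|^2\lesssim u\wt K+u_f\wt\Phi.
\]
Hence $\wh S=cB+X^*\Gamma X+\Oh(u\wt K+u_f\wt\Phi)$. By \eqref{eq:pair}, \eqref{eq:nu3}, and Lemma~\ref{lem:c},
\[
\varphi(\wt A,\wt B)=\wt X^*f(\Lambda)\wt X=c\wt B+\wt X^*\Gamma\wt X=cB+X^*\Gamma X+\Oh(u\wt K).
\]
We conclude that $\wh S=\varphi(\wt A,\wt B)+\Oh(u\wt K+u_f\wt\Phi)$, and \eqref{eq:segment} gives (b).

Under either hypothesis of (c), Lemma~\ref{lem:abs} and $\mu(\wt A)\lesssim\mu$ give $u_f\wt\Phi\lesssim u\wt K$. Finally, $u\mu\le1$ implies that $u^{3/2}\le u\mu^{-1/2}$.
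\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section the arithmetic is binary with rounding to nearest, so that the floating-point numbers in $[1,2)$ are $2u$ apart. Each result exhibits two problems that a method cannot tell apart.

We first show that the third term of \eqref{eq:old} is not an artifact of the analysis. On the random matrices of \citet{bfi25}, the error of the Cholesky--Schur algorithm does not grow with $\mu(A)$ when $B$ is well conditioned. This behavior does not extend to the worst case, even for the harmonic mean.

\begin{proposition}\label{prop:cs}
Let $f(x)=2x/(1+x)$, let $\tau$ be a power of $2$ with $2u\le\tau^2\le1/4$, and let
\[
A=\begin{bmatrix}\tau^2&\tau\\ \tau&2\end{bmatrix},\qquad
B=\begin{bmatrix}1&0\\0&b\end{bmatrix},\qquad b\in\Bigl\{1,\ 1+\frac{u}{2\tau^2}\Bigr\}.
\]
Then $\cond(\varphi;A,B)$ is bounded by an absolute constant. Yet, for one of the two values of $b$, the Cholesky--Schur algorithm, with $R^{-*}BR^{-1}$ formed by two triangular solves, has error at least $u\,\mu(A)/108$.
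\end{proposition}

\begin{proof}
With $N=(A+B)^{-1}$, we have $\varphi(A,B)=2(A^{-1}+B^{-1})^{-1}$ and
\[
D_A\varphi[H]=2BNHNB,\qquad D_B\varphi[L]=2ANLNA.
\]
For $1\le b\le2$, the bounds $\|N\|\le1$, $\|A\|\le3$, and $\|\varphi(A,B)\|\ge4/3$ show that the condition number is bounded.

The Cholesky factor of $A$ is computed exactly, and
\[
R=\begin{bmatrix}\tau&1\\0&1\end{bmatrix},\qquad
R^{-*}BR^{-1}=\begin{bmatrix}\tau^{-2}&-\tau^{-2}\\-\tau^{-2}&\tau^{-2}+b\end{bmatrix}.
\]
In the triangular solves, only the addition $\tau^{-2}+b$ can be inexact. The floating-point numbers near this sum are $2u\tau^{-2}\le1$ apart, so it is rounded to $\tau^{-2}+1$ for both values of $b$. The algorithm makes no further use of $B$, and the two outputs coincide.

For $1\le b\le2$ we have $N_{22}\le1/(1+b)$. The derivative of $\varphi(A,B)_{22}$ with respect to $b$ is thus $2(AN)_{22}^2=2(1-bN_{22})^2\ge2/9$. The two exact results differ by at least $u\tau^{-2}/9$, so one of the errors is at least $u\tau^{-2}/18$. Finally, $\mu(A)\le\trace(A)^2/\det A\le6\tau^{-2}$.
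\end{proof}

For indefinite $B$, a better eigensolver would not be enough.

\begin{proposition}\label{prop:rounded}
Let $f(x)=x$, let $\tau$ be a power of $2$ with $u\le\tau\le1$, and let
\[
A=\begin{bmatrix}1&0\\0&\tau^2\end{bmatrix},\qquad
B=\begin{bmatrix}0&1\\1&0\end{bmatrix}+\delta A,\qquad \delta\in\Bigl\{0,\ \frac{u}{4\tau}\Bigr\}.
\]
Both pairs have $K(A,B)\le2$, and they admit factorizations \eqref{eq:diag} with the same $X$ and the same correctly rounded $\Lambda$. Any method that uses only $f$, $X$, and the rounded $\Lambda$ has error at least $u\,\mu(A)^{1/2}/8$ for one of them.
\end{proposition}

\begin{proof}
Here $\varphi(A,B)=B$ and $K(A,B)=\|B\|_F\le2$. Equation \eqref{eq:diag} holds with
\[
X=\frac1{\sqrt2}\begin{bmatrix}1&\tau\\1&-\tau\end{bmatrix},\qquad
\Lambda=\diag(\tau^{-1}+\delta,\,-\tau^{-1}+\delta).
\]
For both values of $\delta$, the eigenvalues are rounded to $\pm\tau^{-1}$. The exact results differ by $u/(4\tau)=u\,\mu(A)^{1/2}/4$ in the 2-norm.
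\end{proof}

The last result shows that the second term of \eqref{eq:general} cannot be dropped.

\begin{proposition}\label{prop:scalar}
Let $(A,B)$ be admissible, suppose that $f$ has no zeros in $\mathcal I$, and let $f_1=f+(u_f/4)|f|$. There is one scalar routine that satisfies \eqref{eq:scalar} for both $f$ and $f_1$. Any deterministic algorithm that accesses the function only through this routine has error at least $u_f\,\Phi(A,B)/8$ for one of the two functions.
\end{proposition}

\begin{proof}
Let the routine return the correctly rounded value of $f(\lambda)-c\lambda$. It satisfies \eqref{eq:scalar} for $f$. As an approximation to $f_1(\lambda)-c\lambda$, it has error at most
\[
u|f_1(\lambda)-c\lambda|+(1+u)\frac{u_f}4|f(\lambda)|\le u|f_1(\lambda)-c\lambda|+u_f|f_1(\lambda)|.
\]
The algorithm thus returns the same matrix for both functions, while the exact results differ by $(u_f/4)A\,|f|(A^{-1}B)$.
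\end{proof}

The condition numbers for $f$ and $f_1$ agree in the limit $u_f\to0$. For the pair in Proposition~\ref{prop:rounded} with $\delta=0$ and $\mathcal I=\mathbb R\setminus\{0\}$, we have $A\,|f|(A^{-1}B)=A/\tau$, so $\Phi=\mu(A)^{1/2}K/\sqrt2$. Hence the exponent $1/2$ cannot be lowered, either in Lemma~\ref{lem:abs} or in the condition $u_f\le u\,\mu(A)^{-1/2}$ of Theorem~\ref{thm:main}(c).

\section{Conclusions}\label{sec:conclusions}

When $A$ is not numerically singular and $f$ is continuously differentiable around the spectra of the nearby pencils, $Af(A^{-1}B)$ can be computed in a forward stable way with a fixed number of standard factorizations. For positive semidefinite $B$, this costs no more than the Cholesky--Schur algorithm. For indefinite $B$, it costs a little over three times as much, and $n$ scalar evaluations need extra precision in general if $f$ changes sign.

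We have not tracked the polynomials $p$ and $q$, and we report no numerical experiments, so the size of the constants in practice remains to be assessed. It would also be useful to know whether the Schur decompositions on Lines~\ref{ln:V} and~\ref{ln:U} of Algorithm~\ref{alg:gen} can be replaced by cheaper pivoted factorizations while keeping polynomial error bounds.

\section*{Appendix}

We count flops as in \citet[Table~2]{bfi25}, in units of $n^3$. A Cholesky factorization costs $1/3$ and a Hermitian Schur decomposition costs $9$. A product of full matrices costs $2$, or $1$ if the result is Hermitian. A product of a triangular and a full matrix costs $1$, or $1/3$ if the result is Hermitian. The operations on two triangular matrices used here cost $1/3$ each. The eigenvalues alone of a Hermitian matrix cost $4/3$, which is the cost of tridiagonalization.

For Algorithm~\ref{alg:psd} this gives $2/3+1/3+(1/3+9)+1+1=12+1/3$. For Algorithm~\ref{alg:gen} the counts are as follows; Lines~\ref{ln:c} and~\ref{ln:g} require only $O(n)$ scalar operations and evaluations of $f$.
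\begin{center}
\begin{tabular}{lccccccccc}
\toprule
Line & \ref{ln:R} & \ref{ln:sigma} & \ref{ln:V} & \ref{ln:U} & \ref{ln:W} & \ref{ln:X} & \ref{ln:M} & \ref{ln:S} & Total\\
\midrule
Flops$/n^3$ & $2/3$ & $8/3$ & $10$ & $12$ & $10$ & $4$ & $2$ & $1$ & $42+1/3$\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
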